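# An Exact Threshold for Open-World Semi-Supervised Node Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In open-world semi-supervised node classification, only the seen classes have labels, and several novel classes must be found from scratch. Existing theory for this task describes how variance imbalance affects K-Means on two Gaussians. We ask when the novel classes can be discovered at all. For sparse block models with labels and node features, we identify an explicit index $\Lambda$ that measures how much knowledge of the seen classes transfers to the novel ones. If $\Lambda>1$, a polynomial-time algorithm discovers the novel classes. If $\Lambda<1$, then for almost every label rate no message-passing network of any depth can amplify a weak hint about them. With two or three novel classes and well-separated seen classes, discovery is impossible for every algorithm when $\Lambda\le1$, so the threshold is exact. Separation, labels and variance imbalance each drive $\Lambda$ towards its largest possible value.

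## I. Introduction

Growing graphs acquire classes that nobody has annotated. Open-world semi-supervised learning (open-world SSL) for node classification, formulated by Wang et al. [1], asks a model to place each unlabeled node in a seen class or in one of several novel classes. In vision, a pre-trained encoder already separates the novel classes to a large extent. Graphs have no comparable encoder, so the novel classes must be found while all supervision concerns other classes.

Wang et al. ask how this supervision affects the novel classes. They observe that it makes the seen classes tighter and better separated, and they analyze both effects for K-Means with one seen and one novel Gaussian class. That model concerns a single algorithm and contains neither a graph nor a second novel class. It leaves open the underlying question: *exactly how much does knowledge of the seen classes help to tell the novel classes apart?*

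We study this question in the sparse stochastic block model. Labels and features carry information about the seen classes, but only the edges distinguish the novel classes from each other. The Kesten–Stigum (KS) criterion [2] suggests two signal-to-noise ratios:

- A method that ignores labels and features has a ratio $\kappa_0$, in which every seen node contributes noise.
- An oracle that deletes all seen nodes has a ratio $\kappa_1$, which can be larger by an arbitrary factor.

Neither is the threshold in general. The correct ratio $\Lambda$ weights each path of the graph by the posterior probability that all of its nodes are novel.

Our contributions are as follows:

- We give a polynomial-time algorithm that discovers any fixed number of novel classes whenever $\Lambda>1$. We prove a matching limit for message-passing networks.
- For two or three novel classes and well-separated seen classes, we prove that $\Lambda=1$ is the exact information-theoretic threshold, including the critical point. To our knowledge, this is the first exact threshold for discovery when the seen nodes are only imperfectly identified.
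- We show that the relative loss against the oracle is of the order of the mean-square error of seen-versus-novel detection. Strong variance imbalance removes this loss, even at zero separation.

## II. Related Work

### A. Open-World Semi-Supervised Learning

ORCA [3] and generalized category discovery [4] introduced the task for images, and OpenIMA [1] brought it to nodes. Sun et al. [5], [6] bound the effect of seen labels on spectral representations of a population augmentation graph. These analyses concern particular learning objectives and give no threshold over all algorithms.

### B. Block Models with Side Information

Without side information, the KS threshold was predicted in [7] and proved for two classes in [8]–[10]. Abbe and Sandon [11] reach it efficiently in general models. They also show that it can be beaten with four or more classes. Its tightness for three classes is due to Sly [12] and Mossel, Sly and Sohn [13] at large degree, and to a recent preprint [14] at every degree.

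Work on side information [15], [16] usually lets it break the symmetry between all classes. A constant amount then removes the threshold. In the open world the novel classes remain symmetric, and a threshold survives.

Two works are closest to ours. Stegehuis and Massoulié [17, Example 1] show that node attributes lower the KS threshold when they reveal a coarse class *exactly*. This corresponds to the endpoint $\Lambda=\kappa_1$. Li and Peel [18] derive the spectral condition $\kappa_0>1$ for resolving minority communities, and report that belief propagation outperforms the spectral method.

### C. Proof Techniques

Several ingredients adapt known ideas. Path statistics follow [2], [9], and trimming and randomly rounding a subspace follow [19]. Weak hints are a form of robust reconstruction [20], [15]. The differentiation in the label rate is a pinning argument [21]. The coefficient $m-4$ in our converse is Sly's [12], and the two-state bound is in the spirit of [22]. The nearest precedent for an exact threshold near a symmetric model is [23]. There the reference posterior is constant. Ours is random and depends on the whole neighborhood, and it moves the threshold.

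## III. Preliminary

### A. Problem Definition

There are $q$ classes: a nonempty set $\mathcal S$ of seen classes and a set $\mathcal N$ of $m\ge2$ novel classes. Each of $n$ nodes has an independent class $X_v\sim\pi$, where all $\pi_x>0$. Given the classes, each pair $u,v$ is joined independently with probability $Q(X_u,X_v)/n$. The matrix $Q$ is symmetric with positive entries.

The novel classes are exchangeable. Each has prior $\pi_\star/m$. The rate is $a$ within a novel class and $b\ne a$ between two of them. For each seen $s$, the rate $Q(x,s)$ is the same for all $x\in\mathcal N$.

The *coarse label* $\tau_v$ equals $X_v$ for a seen node and $\star$ for a novel node. Each node has a conditionally independent feature whose law depends only on $\tau_v$. This models the absence of an encoder that distinguishes the novel classes. Each seen node is labeled independently with probability $\rho\in[0,1]$. All parameters are fixed and known, and feature likelihoods can be evaluated.

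**Problem 1 (Novel Class Discovery).** From the graph, features and labels, output $\hat X_v\in\mathcal N$ for every node. Let $ACC$ be the fraction of novel nodes classified correctly under the best permutation of $\mathcal N$. Always $ACC\ge1/m$. An algorithm *discovers* the novel classes if $\liminf_n\mathbb E\,ACC>1/m$.

**Message passing with hints.** An *$\varepsilon$-hint* discloses the class of each node independently with probability $\varepsilon$. It can simulate any additional feature whose class-conditional laws are within total variation $\varepsilon/q$ of each other, such as the output of a weak encoder. A *local rule* computes $\hat X_v$ from the ball of some fixed radius around $v$. Every message-passing network is such a rule. Let $ACC_{\rm loc}(\varepsilon)$ be the supremum of $\lim_n\mathbb E\,ACC$ over all radii and all local rules with $\varepsilon$-hints.

### B. Calculation of the Discovery Index

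Let $Q_-$ and $Q_+$ be the smallest and largest entries of $Q$. Let $d$ be the Perron eigenvalue of $Q\,\mathrm{diag}(\pi)$. Put

$$K=\frac{Q_+}{Q_-},\quad \beta=1+\frac{(Q_+-Q_-)^2}{Q_-},\quad Q_\star=\frac{a+(m-1)b}{m},\quad \lambda=\frac{a-b}{m},\quad\theta=\frac{\lambda}{Q_\star}.$$

The two ratios of the introduction are

$$\kappa_0=\pi_\star^2\lambda^2/d,\qquad \kappa_1=\pi_\star Q_\star\theta^2 .$$

The local limit of the graph is a tree with root $o$ of class $X_o\sim\pi$. A node of class $x$ has $\mathrm{Poisson}(Q(x,y)\pi_y)$ children of class $y$. Let $Y$ consist of the shape, features and labels of this tree, and define

$$\eta=\mathbb P(X_o=\cdot\mid Y),\qquad p=\eta(\mathcal N),\qquad \delta=\mathbb E\big[1-\max_c\mathbb P(\tau_o=c\mid Y)\big].$$

Thus $\delta$ is the best local error in the task that [1] calls $C$+1 classification.

**Definition 1.** Let $(\eta_i,p_i)$ be independent copies of $(\eta,p)$, and put

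$$Z_j=\sum_{x_1,\dots,x_j}\prod_{i=1}^j\eta_i(x_i)\prod_{i=1}^{j-1}Q(x_i,x_{i+1}),\qquad F_j=\mathbb E\,\frac{p_1^2\cdots p_j^2}{Z_j}.$$

The *discovery index* is $\Lambda=\lambda^2\lim_{j\to\infty}F_j^{1/j}$.

By Lemma 1 the limit exists, and $F_j$ determines $\Lambda$ within a factor $K^{1/j}$. We write $\Lambda_r$ for the index obtained when $\eta$ is computed from the tree cut at depth $r$.

## IV. Methodology

### A. Theoretical Results

**Theorem 1.**

(1) *If $\Lambda>1$, a randomized polynomial-time algorithm discovers the novel classes, without hints.*

(2) *If $\Lambda>1$, then $\inf_{\varepsilon>0}ACC_{\rm loc}(\varepsilon)>1/m$. If $\Lambda<1$, then $ACC_{\rm loc}(\varepsilon)\le 1/m+O(\sqrt\varepsilon)$, provided $\rho$ lies outside a Lebesgue-null set determined by the other parameters.*

(3) *Let $m\in\{2,3\}$, $K\le L$ and $\min_x\pi_x\ge1/L$. There is $\delta_0>0$, depending only on $L$ and an upper bound on $Q_+$, such that if $\delta\le\delta_0$ and $\Lambda\le1$, every algorithm has $\mathbb E\,ACC\to1/m$. For $m=2$ one can take $\delta_0=c(L)\beta^{-4}$, whatever the degree.*

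The next theorem relates $\Lambda$ to the quantities studied in [1].

**Theorem 2.**

(1) *We have $\kappa_0\le\Lambda\le\kappa_1$. The index does not decrease when labels or features become more informative in Blackwell's order. Moreover $\Lambda>\kappa_0$ if $\rho>0$, or if all classes have the same expected degree and $p$ is not constant.*

(2) *With $\omega=\mathbb E[p(1-p)]\le\delta$,*
$$K^{-2}\,\omega/\pi_\star\ \le\ 1-\Lambda/\kappa_1\ \le\ K^2\,\omega/\pi_\star .$$

(3) *Let the features of coarse class $c$ be spherical Gaussians in $\mathbb R^{k}$ with mean $\mu_c$ and standard deviation $\sigma_c$. For a pair $c\neq c'$, let $\alpha=\|\mu_c-\mu_{c'}\|/(\sigma_c+\sigma_{c'})$ be its separation rate and $\gamma=\max(\sigma_c/\sigma_{c'},\sigma_{c'}/\sigma_c)$ its imbalance rate. Put*
$$I_{cc'}=\frac{\alpha^2}{4}+\frac k2\log\frac{1+\gamma^2}{2\gamma}+\frac\rho2\sum_{s\in\mathcal S}\pi_s\Big(\sqrt{Q(c,s)}-\sqrt{Q(c',s)}\Big)^2 .$$
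*Then $\delta\le q\max_{c\ne c'}e^{-I_{cc'}}$ and $\omega\le q\max_{s}e^{-I_{s\star}}$. With one seen class, equal means and $\sigma_s\le\sigma_\star$, the index $\Lambda$ is nondecreasing in $\gamma$.*

**Interpretations.**

- Under the hypotheses on $m$ and $\delta$ in Theorem 1(3), discovery is possible if and only if $\Lambda>1$, and it is then efficient. Since $\Lambda<\kappa_1$ whenever $\omega>0$, this converse does not follow by revealing the seen nodes.
- Better information about the seen classes never raises the threshold. A large imbalance rate alone pushes $\Lambda$ to $\kappa_1$. Variance imbalance therefore carries usable information, although it can harm K-Means [1].

### B. Overview of the Algorithm

Suppose $\Lambda>1$. By Lemma 1 we can fix $r$ and $t>0$ such that $\Lambda_r>1$ for the rate matrix $(1-2t)Q$.

- **Edge splitting.** Assign each edge independently to $G_0,G_1,G_2$ with probabilities $1-2t,t,t$. Let $A_1,A_2$ be the adjacency matrices of $G_1,G_2$.
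- **Path weighting.** For $u,v$ at distance $\ell=O(\log\log n)$ in $G_0$, let $M_{uv}$ be the weight (2) below, computed for $(1-2t)Q$. Other entries are zero. Row $u$ is zero if its ball of radius $\ell+r$ is not a tree.
- **Node embedding.** Let the columns of $U$ be the left singular vectors of $M$ with singular value above $1/2$. Set to zero the rows of $U$ whose squared norm exceeds $\log^{-4}n$.
- **Clustering.** Let $\hat H$ be a best approximation of rank at most $q$ to $H=U^\top A_1A_2U$. Put $y=U\hat Hg$ with $g$ standard Gaussian. For a large constant $C_0$, let $\hat y_v$ be $\sqrt n\,y_v/C_0$ clipped to $[-1,1]$. Put $v$ in group 1 with probability $(1+\hat y_v)/2$, and otherwise in group 2.

**Complexity Analysis.** Each weight is computed by belief propagation on a tree. The remaining work consists of matrix products and two singular value decompositions, so the running time is polynomial in $n$.

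## V. An Example with Few Labels

The exact regime includes arbitrarily small label rates and uninformative features. Take $m=2$ and $q$ equally likely classes. Let all rates equal $\bar d$, except that $Q(s,s)=\bar d+\sqrt{\psi\bar d}$ for seen $s$ and $a,b=\bar d\pm\lambda$. Assume $\bar d\ge\psi\ge4q$ and $0<\lambda^2\le q\bar d$, so that $\kappa_1$ ranges over $(0,2]$.

Then $K\le4$ and $\beta\le1+8\psi$, and Theorem 2(3) gives $\delta\le qe^{-\rho\psi/(12q)}$. For any $\rho>0$, Theorem 1(3) therefore applies once $\psi$ is large, uniformly in $\bar d$. Moreover $\Lambda/\kappa_1\to1$ as $\psi\to\infty$.

By comparison, $\kappa_0\le2\kappa_1/q$. Deleting the labeled nodes raises this KS ratio to at most $2\kappa_1/(q(1-\rho))$. The index exceeds both ratios by a factor of order $q$.

## VI. Proof

### A. Proof Skeleton

For the first point of Theorem 1, local weights confine part of the signal to a subspace of dimension $o(n)$, and the held-out edges find it there. For the second, we show that decay of posterior covariances prevents amplification. For the third, we show that information about the novel classes is strictly subadditive over the children of a node. Three lemmas are proved at the end.

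Constants $c,C>0$ may change from line to line. Matrix norms are Frobenius norms unless marked $\mathrm{op}$, and $\circ$ is the coordinatewise product. Define

$$\xi_x=\sqrt{\tfrac m{m-1}}\,\big(e_x-\tfrac1m\mathbf 1\big)\in\mathbb R^{\mathcal N}\quad(x\in\mathcal N),\qquad \xi_s=0\quad(s\in\mathcal S).$$

Write $\xi_v=\xi_{X_v}$ and $\xi(w)=\sum_xw(x)\xi_x$. By symmetry $\eta$ is constant on $\mathcal N$, so $\xi(\eta)=0$. We use three facts about the tree.

**(F1)** Let $\eta_v$ be the posterior of a child $v$ computed from its own subtree with prior $\pi$. By Bayes' rule, given $X_o=x$, the children's data form a Poisson process whose intensity is $(Q\eta_v)(x)$ times the law of $Y$. Hence $\eta\propto w_0\circ\prod_vQ\eta_v$, where $w_0(x)$ is $\pi_xe^{-(Q\pi)(x)}$ times the likelihood ratio of the root's own data. The same holds when the subtrees carry additional observations.

**(F2)** Consider paths of $j$ nodes descending from the root. The *hanging tree* of a path node consists of that node and the branches that leave the path there. By the Mecke formula [24], for any integrable function $f$ of the path's classes and its hanging data,

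$$\mathbb E\sum_{\text{paths}}f=\mathbb E\sum_{x_1,\dots,x_j}\prod_i\eta_i(x_i)\prod_iQ(x_i,x_{i+1})\,f .$$

On the right, the hanging data are independent copies of $Y$. The formula also holds for hanging trees cut at depth $r$, and for forked paths with one factor $Q$ per edge. In particular, the posterior probability that the whole path is novel is

$$R(\text{path})=Q_\star^{\,j-1}p_1\cdots p_j/Z_j .$$

**(F3)** Given $Y$ and all coarse labels, the components of novel nodes carry independent symmetric $m$-state broadcast processes with eigenvalue $\theta$. Thus the conditional mean of $\xi_u\cdot\xi_v$ is $\theta^{\mathrm{dist}(u,v)}$ if the path from $u$ to $v$ is novel, and zero otherwise. The component of a novel root is a $\mathrm{Poisson}(\pi_\star Q_\star)$ tree.

For $v$ at depth $|v|=\ell$, let $c_v=\theta^\ell R(o,\dots,v)$. This is the mean of $\xi_o\cdot\xi_v$ given the hanging data. By (F2) and Lemma 1,

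$$\chi_\ell:=\mathbb E\sum_{|v|=\ell}c_v^2=\lambda^{2\ell}F_{\ell+1}\asymp\Lambda^\ell. \tag{1}$$

With hanging trees cut at depth $r$, the same holds with $\Lambda_r$. In that case we define

$$M_{ov}=c_v/\chi_\ell . \tag{2}$$

### B. Proof of the First Point of Theorem 1

**The subspace contains signal.** Take the least $\ell$ with $\chi_\ell\ge\log^5n$. Let $\Xi$ be the matrix with rows $\xi_v$. Since $|M_{uv}|\le1$, the three statistics in Lemma 2 are bounded by the squared size of the ball. Lemma 3(a) and Cauchy–Schwarz transfer them to $G_0$:

$$\mathbb E\langle\Xi,M\Xi\rangle=(1+o(1))n,\qquad\mathbb E\|M\Xi\|^2\le Cn,\qquad\mathbb E\|M\|^2\le2n/\log^5n .$$

Before any rows of $U$ are removed,

$$\langle\Xi,M\Xi\rangle\le\|U^\top\Xi\|\,\|M\Xi\|+n/2 .$$

Hence $\mathbb E\|U^\top\Xi\|^2\ge cn$.

Since $\|U\|^2\le4\|M\|^2$, the expected number of removed rows is at most $8n/\log n$. Removing them changes $U^\top\Xi$ by at most the square root of their number. For the final $U$, the matrix $T=U^\top\Xi/\sqrt n$ therefore satisfies $\|T\|\le1$ and $\mathbb E\|T\|^2\ge c$. So $\|T\|\ge c$ with probability at least $c$.

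**The held-out noise vanishes on the subspace.** Let $\bar A_{uv}=tQ(X_u,X_v)/n$. Given the classes, the node data and $G_0$, the upper entries of $A_1$ are independent. Given also $G_1$, so are those of $A_2$. With high probability $G_0\cup G_1$ has maximum degree at most $\log n$. Both conditional means are then within $O(\log n/n)$ of $\bar A$ in operator norm.

We use the matrix Bernstein inequality [25, Theorem 1.6]. Let $B_i$ be independent centered $k_1\times k_2$ matrices with $\|B_i\|_{\rm op}\le J$. Suppose $\sum\mathbb EB_iB_i^\top$ and $\sum\mathbb EB_i^\top B_i$ have operator norm at most $\sigma^2$. Then

$$\mathbb P\Big(\big\|\textstyle\sum B_i\big\|_{\rm op}\ge x\Big)\le(k_1+k_2)\exp\Big(-\frac{x^2/2}{\sigma^2+Jx/3}\Big).$$

Let $W,W'$ be determined by the conditioning, with operator norm at most 1 and rows of squared norm at most $\log^{-4}n$. Write $W^\top(A_i-\mathbb EA_i)W'$ as a sum over node pairs. Then $J\le2\log^{-4}n$ and $\sigma^2\le C\log^{-4}n$. So this matrix has operator norm $O(\log^{-3/2}n)$ with high probability.

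Apply this to $A_2$ with $W=A_1U/\log n$ and $W'=U$. Then apply it to $A_1$ with $W=U$ and $W'=\bar AU/C$. We obtain

$$\|H-H_0\|_{\rm op}=o(1),\qquad H_0=U^\top\bar A^2U .$$

As $H_0$ has rank at most $q$, also $\|\hat H-H_0\|=o(1)$.

**Rounding.** By the law of large numbers, $\bar A\Xi=t\pi_\star\lambda\,\Xi+o(\sqrt n)$. Since $\Xi\Xi^\top\preceq nI$, we get $H_0\succeq cTT^\top-o(1)I$. Therefore

$$\|H_0T\|\ge\langle T,H_0T\rangle\ge c\|T\|^4-o(1).$$

Now $\Xi^\top y/\sqrt n=T^\top\hat Hg$ and $\|\hat H\|\le C$. So with probability at least $c$ we have both $\|y\|\le C$ and $\|\Xi^\top y\|\ge c\sqrt n$.

Clipping at $C_0$ changes $\sqrt n\,y$ by at most $n\|y\|^2/C_0$ in $\ell_1$. For large $C_0$ it follows that $\|\sum_v\hat y_v\xi_v\|\ge cn$.

Let $n_{ix}$ count the nodes of class $x$ in group $i$. By concentration of the independent assignments, some $x,x'\in\mathcal N$ satisfy

$$(n_{1x}+n_{2x'})-(n_{1x'}+n_{2x})\ge cn .$$

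Thus two permutations of $\mathcal N$ have accuracies that differ by at least $c$. The average over all permutations is $1/m$, so $ACC\ge1/m+c/m!$. This happens with probability bounded below, and $ACC\ge1/m$ always. ∎

### C. Proof of the Second Point of Theorem 1

**Above the threshold.** Fix $r$ with $\Lambda_r>1$. Let $\hat\xi=\varepsilon^{-1}\sum M_{ov}\xi_v$, summed over the disclosed nodes at depth $\ell$. By Lemma 2, for large $\ell$,

$$\mathbb E\,\xi_o\cdot\hat\xi=1,\qquad\mathbb E\|\hat\xi\|^2\le C+\frac1{\varepsilon\chi_\ell}\le C+1 .$$

By Cauchy–Schwarz, the posterior mean of $\xi_o$ given the hinted ball of radius $\ell+r$ has second moment at least $1/(C+1)$. This bound does not depend on $\varepsilon$, and Lemma 3(b) gives the claim.

**Covariances decay below the threshold.** Let $\Lambda<1$, and put

$$\Gamma_u=\mathrm{Cov}(e_{X_o},e_{X_u}\mid Y),\qquad\Sigma_\ell=\mathbb E\sum_{|u|=\ell}\|\Gamma_u\|^2 .$$

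Let $W=(\mathbb 1\{X_o=s\})_{s\in\mathcal S}$ and $\gamma_{us}=\mathrm{Cov}(W,\mathbb 1\{X_u=s\}\mid Y)$. By symmetry, $\Gamma_u$ splits into a block on functions of the coarse label and a scalar block on the novel contrasts. Hence

$$\|\Gamma_u\|^2\le C\Big(c_u^2+\sum_s\|\gamma_{us}\|^2\Big).$$

The function $\Phi(\rho)=\mathbb E\|\mathbb E[W\mid Y]\|^2$ is nondecreasing, so it has a finite derivative at almost every $\rho\in(0,1)$. Fix such a $\rho$. Mark nodes independently with probability $t$ and label the marked seen nodes. This raises the label rate to $\rho+(1-\rho)t$. Put

$$\hat W=\sum_{|u|\le\ell,\ u\text{ marked}}\ \sum_s\gamma_{us}\mathbb 1\{X_u=s\},\qquad E_\ell=\mathbb E\sum_{|u|\le\ell}\sum_s\|\gamma_{us}\|^2 .$$

The statistic $\hat W$ is a function of $Y$ and the new labels, because $\gamma_{us}=0$ if $u$ was already labeled. It satisfies

$$\mathbb E\big[(W-\mathbb E[W\mid Y])\cdot\hat W\big]=tE_\ell,\qquad\mathbb E\|\hat W\|^2\le tE_\ell+O(t^2).$$

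By Cauchy–Schwarz, $\Phi$ increases by at least $t^2E_\ell^2/(tE_\ell+O(t^2))$. Letting $t\to0$ gives $E_\ell\le(1-\rho)\Phi'(\rho)$ for every $\ell$. Together with (1), this proves $\Sigma_\ell\to0$.

**Hints are not amplified.** Let $\eta^{[k]}$ be the root posterior given $Y$ and the hints at depths less than $k$. Put $D_k=\mathbb E\|\eta^{[k]}-\eta\|^2$. This sequence is nondecreasing and $D_0=0$. We claim that

$$D_{k+\ell+1}\le C\Sigma_\ell D_k+C_\ell D_k^{3/2}+C_\ell\,\varepsilon, \tag{3}$$

where $C$ does not depend on $\ell$, and neither constant depends on $k$ or $\varepsilon$.

A hint occurs at depth at most $\ell$ with probability $O_\ell(\varepsilon)$, which accounts for the last term. Reveal the remaining hints one subtree at a time, over the nodes $v$ at depth $\ell+1$. The root posterior is a martingale, so the expected squared increments add.

Revealing the subtree of $v$, whose parent is $u$, replaces the factor $Q\eta_v$ at $u$ by $Q\eta_v^{[k]}$. Write $\Delta_v=\eta_v^{[k]}-\eta_v$. Let $\mu$ be the current posterior with this factor omitted. Inserting a factor $f(X_u)$ moves the root marginal by $\mathrm{Cov}_\mu(e_{X_o},f(X_u))/\mathbb E_\mu f(X_u)$. Since $Q_-\le f\le Q_+$, the increment has norm at most

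$$C\,\|\mathrm{Cov}_\mu(e_{X_o},e_{X_u})\|\,\|\Delta_v\| .$$

Let $\Gamma_u^{-v}$ be $\Gamma_u$ computed with the subtree of $v$ deleted. Each earlier replacement, at a node $v'$, changes the posterior by $O(\|\Delta_{v'}\|)$ in total variation. So the squared increment is at most

$$C\Big(\|\Gamma_u^{-v}\|^2+\sum_{v'\ne v}\|\Delta_{v'}\|\Big)\|\Delta_v\|^2 .$$

By (F1), the subtrees below each $u$ form a Poisson process with intensity at most $Q_+$ times the law of a hinted tree. The Mecke formula bounds the two expected sums by $C\Sigma_\ell D_k$ and $C_\ell D_k^{3/2}$. This proves (3).

Choose $\ell$ with $C\Sigma_\ell\le1/4$. For small $\varepsilon$, induction gives $D_k\le2C_\ell\varepsilon$ for all $k$. Since $\xi(\eta)=0$, Lemma 3(b) completes the proof. ∎

### D. Proof of the Third Point of Theorem 1

In this subsection $c$, $C$ and the implicit constants depend only on $L$.

Let $\eta'$ be the limit, as $\ell\to\infty$, of the root posterior given $Y$ and all classes at depth at least $\ell$. It exists by reverse martingale convergence. It satisfies $\mathbb E[\eta'\mid Y]=\eta$ and, by passing to the limit, the recursion in (F1). Write $\bar w$ for the vector $w$ with its novel coordinates merged into their sum, and put

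$$S=\mathbb E\|\xi(\eta')\|^2,\qquad D=\mathbb E\|\eta'-\eta\|^2,\qquad\bar D=\mathbb E\|\bar\eta'-\bar\eta\|^2,\qquad\zeta=\delta+\sqrt D .$$

Then $D\le\bar D+S$ and $\bar D\le\mathbb E(1-\|\bar\eta\|^2)\le2\delta$. By Lemma 3(c), it suffices to prove $S=0$.

**Step 1: $S$ is small.** Reveal all coarse labels. By (F3), $S\le s_m$. Here $s_m$ is the limiting second moment of the posterior mean of $\xi_o$, given distant spins, in the symmetric broadcast process on a $\mathrm{Poisson}(\pi_\star Q_\star)$ tree.

For $m=2$, let $z_i$ be $\theta$ times the posterior mean spin of child $i$, and put $P_\pm=\prod(1\pm z_i)$. The root's mean spin $z$ satisfies

$$1-z^2=\frac{4P_+P_-}{(P_++P_-)^2}.$$

The $|z_i|$ are i.i.d. Given them, the signs have density $(P_++P_-)/2$ with respect to uniform signs. By Jensen's inequality, the conditional mean of $1-z^2$ is at least $\prod(1-z_i^2)$. Hence $s_2\le1-e^{-\kappa_1s_2}$. Since $1-e^{-x}\le x/(1+x/2)$, this gives $s_2\le2(\kappa_1-1)_+$.

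For $m=3$ we use the main theorem of [14]: *the symmetric three-state process with eigenvalue $\theta$ on an observed Poisson tree of mean $d'>1$ is not reconstructible if $d'\theta^2\le1$.* For large $d'$ this is [13, Theorem 1.12], and for $d'\le1$ the tree dies out. Now $s_3$ is a decreasing limit of continuous functions of $(d',\theta)$, so it is upper semicontinuous. By compactness, $s_3\to0$ as $(\kappa_1-1)_+\to0$, uniformly for bounded $Q_+$.

In both cases we are done if $\kappa_1\le1$. Otherwise, $\Lambda\le1$ and Theorem 2(2) give $1<\kappa_1\le1+C\delta$. By the choice of $\delta_0$, we may therefore assume that

$$\beta^2\zeta\le c_0 \tag{4}$$

for any prescribed $c_0=c_0(L)>0$. For $m=2$ we have $\zeta\le C\sqrt\delta$, so $\delta_0=c\beta^{-4}$ suffices.

**Step 2: interpolation over the children.** Let $(f,f')$ be distributed as $(Q\eta,Q\eta')$. For a continuous function $\varphi$ on nonnegative vectors, homogeneous of degree one, define

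$$\mathcal G\varphi(w)=\mathbb E\big[\varphi(w\circ f')-\varphi(w\circ f)\big].$$

Reveal $\eta'_v$ for each child $v$ independently with probability $t$, and let $\eta^t$ be the resulting root posterior. Thus $\eta^0=\eta$ and $\eta^1=\eta'$. By (F1),

$$\mathbb E\varphi(\eta^t)=\sum_{N\ge0}\frac1{N!}\,\mathbb E\,\varphi(w_0\circ f^t_1\circ\dots\circ f^t_N).$$

Here the factors are independent, and each $f_i^t$ is a copy of $f'$ with probability $t$ and of $f$ otherwise. The factors are bounded, so we may differentiate term by term:

$$\frac{d}{dt}\mathbb E\varphi(\eta^t)=\mathbb E\,\mathcal G\varphi(\eta^t),\qquad\frac{d^2}{dt^2}\mathbb E\varphi(\eta^t)=\mathbb E\,\mathcal G^2\varphi(\eta^t). \tag{5}$$

The vectors $f/Q_-$ and $f'/Q_-$ lie in $[1,K]^q$. Their difference $\Delta$ satisfies $\mathbb E[\Delta\mid f]=0$. Also $Q_-\mathbb E\|\Delta\|^2\le C\beta D$, because the coordinates of $\eta'-\eta$ sum to zero. Taylor's formula gives

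$$\mathcal G\varphi(w)=Q_-\,\mathbb E\int_0^1(1-s)\,\nabla^2\varphi\big(w\circ(f/Q_-+s\Delta)\big)[w\circ\Delta,w\circ\Delta]\,ds .$$

Suppose the Hessian of $\varphi$ is bounded and Lipschitz on the range of this formula, with constants at most $C$. Then $\mathcal G\varphi$ is $C\beta D$-Lipschitz on the simplex. If $\varphi$ has five bounded derivatives, the same formula in each of two factors shows that $\mathcal G^2\varphi$ is $C\beta^2D^2$-Lipschitz.

Let $e_\star$ be the uniform law on $\mathcal N$. We have

$$\mathbb E\|\eta^t-\eta\|^2\le D,\qquad\mathbb E\|\eta-e_{\tau_o}\|_1=2\,\mathbb E(1-\|\bar\eta\|^2)\le4\delta .$$

Hence $\mathbb E\|\eta^t-e_{\tau_o}\|\le4\zeta$. For seen $s$, homogeneity gives $\mathcal G\varphi(e_s)=\mathcal G^2\varphi(e_s)=0$. Therefore

$$\mathbb E\varphi(\eta')-\mathbb E\varphi(\eta)=\pi_\star\,\mathcal G\varphi(e_\star)+O(\beta\zeta D), \tag{6}$$

$$\mathbb E\,\mathcal G^2\varphi(\eta^t)=\pi_\star\,\mathcal G^2\varphi(e_\star)+O(\beta^2\zeta D^2). \tag{7}$$

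**Step 3: coarse and cubic terms are negligible.** Apply (6) to $\varphi(w)=\|\bar w\|^2/\|w\|_1$. This function is linear on vectors supported on $\mathcal N$, so $\mathcal G\varphi(e_\star)=0$. Hence $\bar D=O(\beta\zeta D)$, and (4) gives $D\le2S$.

Next, put

$$B(w)=\frac1{mQ_\star}\sum_{x\in\mathcal N}(Qw)(x),\qquad\varphi(w)=\frac{\|\xi(w)\|^3}{B(w)^2}.$$

The coefficients of the linear form $B$ lie in $[1/K,K]$ and equal 1 on $\mathcal N$. Direct calculation gives

$$\xi(e_\star\circ f)=0,\qquad\xi(e_\star\circ f')=\lambda\,\xi(\eta'),\qquad B(e_\star\circ f')=Q_\star B(\eta').$$

So $\pi_\star\mathcal G\varphi(e_\star)=\kappa_1|\theta|\,\mathbb E\varphi(\eta')$. Since $|\theta|\le1-1/K$ and $\kappa_1\le1+C\delta$, we have $\kappa_1|\theta|\le1-c$. As $\varphi(\eta)=0$, (6) yields

$$\mathbb E\|\xi(\eta')\|^3=O(\beta\zeta S). \tag{8}$$

**Step 4: strict concavity.** Call a positive vector $h$ *admissible* if it is constant on $\mathcal N$ and $\max h\le K\min h$. Define

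$$\varphi_h(w)=\frac{\|\xi(w)\|^2}{h\cdot w}.$$

Normalize $h$ to equal 1 on $\mathcal N$. Let $\langle\cdot\rangle$ denote the average over $\mathcal N$, and $\mathrm{Var}$ the corresponding variance. For a positive vector $g$,

$$\varphi_h(e_\star\circ g)=\frac{\mathrm{Var}(g)}{(m-1)\langle g\rangle}.$$

Take independent copies $\eta'_1,\eta'_2$. On $\mathcal N$, write $Q\eta_i'=Q_\star B_i(1+z_i)$ with $B_i=B(\eta'_i)$. Then

$$\langle z_i\rangle=0,\qquad 1/K\le1+z_i\le K,\qquad\langle z_i^2\rangle=(m-1)\theta^2\|\xi(\eta_i')\|^2/B_i^2 .$$

Since $Q\eta$ is constant on $\mathcal N$ and $\mathbb EB(\eta)=\mathbb EB(\eta')$,

$$\mathcal G^2\varphi_h(e_\star)=\frac{Q_\star^2}{m-1}\,\mathbb E\big[B_1B_2\,J(z_1,z_2)\big],$$

$$J(z_1,z_2)=\frac{\langle(1+z_1)^2(1+z_2)^2\rangle}{1+\langle z_1z_2\rangle}-1-\langle z_1z_2\rangle-\langle z_1^2\rangle-\langle z_2^2\rangle .$$

The denominator is at least $1/K$, so $J$ is smooth on this convex domain. It vanishes when either argument is zero. Its Taylor term of degree two in each argument is $\langle z_1^2z_2^2\rangle-3\langle z_1z_2\rangle^2$.

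By exchangeability, we may average $J$ over independent permutations of the coordinates of $z_1$ and $z_2$. This removes every term that is linear in either argument. It also turns $\langle z_1^2z_2^2\rangle$ into $\langle z_1^2\rangle\langle z_2^2\rangle$, and $\langle z_1z_2\rangle^2$ into $\langle z_1^2\rangle\langle z_2^2\rangle/(m-1)$. By Taylor's formula in each argument, the averaged function is

$$\frac{m-4}{m-1}\langle z_1^2\rangle\langle z_2^2\rangle+O\big(\|z_1\|^2\|z_2\|^2(\|z_1\|+\|z_2\|)\big).$$

Now $Q_\star\theta^2=\kappa_1/\pi_\star\in[1,C]$. Using (8), we obtain

$$\mathcal G^2\varphi_h(e_\star)=(m-4)\Big(Q_\star\theta^2\,\mathbb E\frac{\|\xi(\eta')\|^2}{B(\eta')}\Big)^2+O(\beta\zeta S^2).$$

Since $m\le3$ and $D\le2S$, (7) and (4) give

$$\mathbb E\,\mathcal G^2\varphi_h(\eta^t)\le-cS^2\qquad(0\le t\le1). \tag{9}$$

**Step 5: iteration.** Put $\Psi(h)=\mathbb E\varphi_h(\eta')$. The first derivative in (5) at $t=0$ can be computed exactly. If $w$ is constant on $\mathcal N$, then

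$$\xi(w\circ Q\eta')=\lambda\,w(\mathcal N)\,\xi(\eta'),\qquad h\cdot(w\circ Q\eta')=Q(h\circ w)\cdot\eta' .$$

Therefore

$$\mathbb E\,\mathcal G\varphi_h(\eta)=\lambda^2\,\mathbb E\big[p^2\,\Psi(Q(h\circ\eta))\big].$$

This is at most $CS$, because $\lambda^2/Q_-\le C$. Also $\varphi_h(\eta)=0$. By (5), (9) and Taylor's formula in $t$,

$$\Psi(h)\le(1-cS)\,\lambda^2\,\mathbb E\big[p^2\,\Psi(Q(h\circ\eta))\big]. \tag{10}$$

Both sides scale in the same way with $h$, so (10) holds for every admissible $h$.

Put $h_0=\mathbf 1$ and $h_j=Q(h_{j-1}\circ\eta_j)$. Each $h_j$ is admissible, and its entries are at least $Q_-Z_j$. Hence $\Psi(h_j)\le1/(Q_-Z_j)$. Iterating (10) and using Lemma 1,

$$S=\Psi(\mathbf 1)\le(1-cS)^j\,\lambda^{2j}F_j/Q_-\le K\big((1-cS)\Lambda\big)^j .$$

If $S>0$, the right side tends to zero because $\Lambda\le1$. This is a contradiction, so $S=0$. ∎

### E. Proof of Theorem 2

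**First point.** The function $p_1^2\cdots p_j^2/Z_j$ is convex in each $\eta_i$, being a squared linear form divided by a positive linear form. Jensen's inequality gives monotonicity. The bound $\Lambda\le\kappa_1$ follows from the second point.

Let $d(w)$ be the Perron eigenvalue of $Q\,\mathrm{diag}(w)$. For a bounded positive function $y=y(\eta)$, Cauchy–Schwarz gives

$$F_j\ge\frac{(\mathbb E\,py)^{2j}}{\mathbb E[Z_j\prod_iy(\eta_i)^2]},\qquad\text{hence}\qquad\Lambda\ge\frac{\lambda^2(\mathbb E\,py)^2}{d(\mathbb E[\eta y^2])}.$$

The choice $y=1$ gives $\kappa_0$.

Let $\nu_x=\partial\log d/\partial\log w_x$ at $w=\pi$. These are the squared entries of the unit Perron vector of $\mathrm{diag}(\pi)^{1/2}Q\,\mathrm{diag}(\pi)^{1/2}$. They are positive, and they equal $\pi_x$ when the expected degrees are equal. Take

$$y=1+ty_0,\qquad y_0=\frac p{\pi_\star}-\sum_x\frac{\nu_x\eta(x)}{\pi_x}.$$

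The logarithm of the lower bound has derivative $2\mathbb Ey_0^2$ at $t=0$. So $\Lambda>\kappa_0$ unless $y_0=0$ almost surely. A labeled root has $y_0<0$, and with equal degrees $y_0=p/\pi_\star-1$. This proves both strict cases.

**Second point.** We have $\omega\le\delta$ because $\min(p,1-p)\le1-\max_c\bar\eta(c)$.

Each $\eta_i$ is constant on $\mathcal N$, so $Z_j$ can be summed over coarse labels, with rate $Q_\star$ between two novel nodes. Every other rate is within a factor $K$ of $Q_\star$, and a seen node touches at most two edges of the path. Hence

$$\prod_i\big(p_i+K^{-2}(1-p_i)\big)\le\frac{Z_j}{Q_\star^{j-1}}\le\prod_i\big(p_i+K^2(1-p_i)\big).$$

It follows that

$$\mathbb E\frac{p^2}{p+K^2(1-p)}\le\frac{\pi_\star\Lambda}{\kappa_1}\le\mathbb E\frac{p^2}{p+K^{-2}(1-p)} .$$

The left integrand is at least $p-K^2p(1-p)$, and the right one is at most $p-K^{-2}p(1-p)$. Since $\mathbb Ep=\pi_\star$, the claim follows.

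**Third point.** Keep only the root's feature and its numbers of labeled children of each class. This can only increase $\delta$ and $\omega$. Given $\tau_o=c$, these observations are independent, and the counts are $\mathrm{Poisson}(\rho\pi_sQ(c,s))$.

Poisson laws of means $x,x'$ have Bhattacharyya coefficient $e^{-(\sqrt x-\sqrt{x'})^2/2}$. For the two Gaussians the coefficient is

$$\Big(\frac{2\gamma}{1+\gamma^2}\Big)^{k/2}\exp\Big(-\frac{\|\mu_c-\mu_{c'}\|^2}{4(\sigma_c^2+\sigma_{c'}^2)}\Big).$$

Thus the resulting coarse posterior $\tilde\eta$ satisfies $\mathbb E\sqrt{\tilde\eta(c)\tilde\eta(c')}\le\sqrt{\pi_c\pi_{c'}}\,e^{-I_{cc'}}$. The sum of $\sqrt{\tilde\eta(c)\tilde\eta(c')}$ over all pairs bounds $1-\max_c\tilde\eta(c)$. Its sum over the pairs $(s,\star)$ bounds $\min(\tilde\eta(\star),1-\tilde\eta(\star))$. Both inequalities follow.

Finally, take one seen class and equal means. The most powerful tests accept "seen" on balls around the common mean. At a fixed seen probability, the novel probability of such a ball decreases with $\gamma$. For two hypotheses, dominance of power at every level is equivalent to Blackwell dominance [26]. The first point now applies. ∎

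### F. Lemmas and Their Proofs

**Lemma 1.** *The limit in Definition 1 exists, and $Q_-\Lambda^j\le\lambda^{2j}F_j\le Q_+\Lambda^j$. The same holds for $\Lambda_r$. Moreover $\Lambda_r\to\Lambda$, and each $\Lambda_r$ is continuous in $Q$.*

**Proof.** Bounding the factor $Q$ on one edge gives

$$F_jF_k/Q_+\le F_{j+k}\le F_jF_k/Q_- .$$

So $F_j/Q_+$ is supermultiplicative and $F_j/Q_-$ is submultiplicative. Fekete's lemma gives the limit and the bounds.

For fixed $j$, the integrand of $F_j$ is bounded and continuous. The depth-$r$ posterior converges to $\eta$ by martingale convergence. For fixed $r$, its law is weakly continuous in $Q$, because the class-conditional laws of the depth-$r$ data are continuous in total variation. The two-sided bound transfers both properties from $F_j$ to the index. ∎

**Lemma 2.** *If $\Lambda_r>1$, the weights (2) satisfy*

$$\mathbb E\sum_{|v|=\ell}M_{ov}\,\xi_o\cdot\xi_v=1,\qquad\mathbb E\sum_{|v|=\ell}M_{ov}^2=\frac1{\chi_\ell},\qquad\mathbb E\Big\|\sum_{|v|=\ell}M_{ov}\xi_v\Big\|^2\le C,$$

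*where $C$ does not depend on $\ell$.*

**Proof.** The two identities follow from (F2), (F3) and (1).

For the inequality, consider pairs $v,v'$ whose last common ancestor has depth $k$. Removing that ancestor leaves a stem of $k$ nodes and two branches of $\ell-k$ nodes each. An empty piece has $Z=R=1$. Bounding the edges at the ancestor gives

$$|c_v|\le K^2|\theta|^\ell R(\text{stem})R(\text{branch of }v),$$

and likewise for $v'$. By (F3), $\xi_v\cdot\xi_{v'}$ contributes at most $\theta^{2(\ell-k)}$ times the indicator that both branches are novel.

Apply (F2) to the fork, and bound its at most three edges at the ancestor by $Q_+$. The three pieces then factor, and each branch indicator supplies a second factor $R$. A piece of $j\ge1$ nodes contributes

$$\theta^{2j}\,\mathbb E[Z_jR^2]=Q_\star^{-2}\lambda^{2j}F_j\le C\Lambda_r^j .$$

So these pairs contribute at most $C\Lambda_r^{k+2(\ell-k)}/\chi_\ell^2\le C\Lambda_r^{-k}$. Summing over $k$ finishes the proof. ∎

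Part (a) of the last lemma is the standard tree coupling, and part (c) follows the argument of [8].

**Lemma 3.**

(a) *For $r=O(\log\log n)$, the ball of radius $r$ around a node, with its classes and data, can be coupled to the tree cut at depth $r$ with failure probability $O(n^{-1/2})$. Every fixed moment of its size is $n^{o(1)}$. For fixed $r$, the balls of two given nodes are asymptotically independent.*

(b) *Let $\hat\eta$ be the root posterior given the hinted ball of radius $r$. The best local rule of radius $r$ has limiting accuracy $1/m+\Theta(\mathbb E\|\xi(\hat\eta)\|)$, with constants depending only on $m$ and $\pi_\star$.*

(c) *If $S=0$, every algorithm has $\mathbb E\,ACC\to1/m$.*

**Proof.** (a) The ball is dominated by a branching process with bounded offspring moments, so each moment of its size is $e^{O(r)}$. Explore it breadth first. When $k\le n^{1/10}$ nodes are exposed, the other classes are independent, with laws within $O(k/n)$ of $\pi$. The next offspring counts are therefore within $O(k/n)$ in total variation of the required Poisson law. An extra edge to an exposed node also has probability $O(k/n)$. Summing these errors proves the coupling, and the same exploration works from two roots.

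(b) By (a), the empirical confusion matrix of a local rule converges in probability to its value on the tree. The best rule picks the most probable novel class. Its accuracy exceeds $1/m$ by

$$\pi_\star^{-1}\,\mathbb E\max_{x\in\mathcal N}\big(\hat\eta(x)-\hat\eta(\mathcal N)/m\big).$$

The largest coordinate of a zero-sum vector is comparable to its norm.

(c) When at least $\pi_\star n/2$ nodes are novel,

$$ACC-\frac1m\le C\sum_{x\in\mathcal N}\Big\|\frac1n\sum_v\mathbb 1\{\hat X_v=x\}\,\xi_v\Big\| .$$

The second moment of each norm is at most $1/n+\mathbb E\|\mathbb E[\xi_u\mid\text{data},X_v]\|$, for two fixed nodes $u\ne v$.

Fix $\ell$ and also reveal all classes at distance at least $\ell$ from $u$. With high probability these include $X_v$. The posterior of the remaining classes is a product of priors, node likelihoods, edge factors and non-edge factors. By the law of large numbers, the non-edges of a node of class $x$ contribute $e^{-(Q\pi)(x)}(1+o(1))$. By (a) and (F1), this posterior converges to the tree posterior given the classes at depth $\ell$. Letting $n\to\infty$ and then $\ell\to\infty$ bounds the second moment by $\sqrt S=0$. ∎

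## VII. Conclusion

In sparse block models, one index measures what the seen classes contribute to the discovery of novel ones. Above $\Lambda=1$, discovery is efficient. Below it, message passing cannot amplify weak hints at almost any label rate. With two or three novel classes and small coarse error, no algorithm succeeds at or below it.

The results assume known parameters and exchangeable novel classes. At small degree, the three-class converse relies on the preprint [14]. Some restriction on $m$ is necessary in the information-theoretic converse [11]. We do not determine the largest coarse error for which that converse holds.
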